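# Rank Times Exposures: The Capacity of Gradient Low-Rank Projection in a Linear Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore and its unbiased variant GUM keep changing their low-rank subspace, so their accumulated updates can have full rank. We ask whether this lets them memorize as much as full-rank training. We answer the question for an $m\times n$ linear associative memory with Gaussian embeddings, $m\le n$, and at least a constant multiple of $n$ facts.

Suppose each fact is shown $E$ times and its gradients are projected on the output side to average rank $r$. Then every optimizer stores $O(n\min\{Er,m\})$ nats with high probability, even with adaptive projectors and unlimited memory. This order is attainable whenever the facts carry that much information. In one pass, switching subspaces therefore gains at most a constant factor over a fixed subspace of the same average rank.

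A second bound covers any training rule whose effect in one period has an $S$-bit description. With $E$ passes over fixed shards of equal size at least $m$, it stores $O(ES)$ nats up to an additive logarithm, however many periods it runs.

Finally, for $T$ samples from a Zipf law with exponent $\alpha>1$, we determine the optimal loss under output-side projection of at least logarithmic rank, up to logarithmic factors. For $(rn)^\alpha\le T\le(mn)^\alpha$, projection lowers the data exponent from $(\alpha-1)/\alpha$ to $(\alpha-1)/(\alpha+1)$.

## 1 Introduction

Optimizer states take up much of the memory used to train large language models. LoRA (Hu et al., 2022) saves this memory by restricting the total weight change to rank $r$, which also restricts what the model can store. GaLore (Zhao et al., 2024) instead replaces the gradient $G_t\in\mathbb R^{m\times n}$ by $P_t^\top G_t$ and periodically recomputes the projector $P_t\in\mathbb R^{m\times r}$. After $m/r$ periods the total change can have full rank. For this reason, gradient projection is usually regarded as full-parameter learning at low-rank cost.

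Pan et al. (2025) remove the bias of the projection by giving each layer a compensating full-rank period with probability $q$. Their method, GUM, recovers the $T^{-1/4}$ stationarity rate of Muon for constant $q$. They attribute its empirical gains to a second effect: high-rank updates raise the stable rank of the weights and preserve more long-tailed knowledge.

A stationarity rate does not say how much is memorized, and simple counting does not settle the matter. A rank count is vacuous after $m/r$ periods. A count of the bits written to the weights grows with the number of periods, and soon becomes vacuous too.

We show that, in a linear associative memory, the contributions of different periods do not add up. Each period interferes with the facts of all the others. The knowledge gained in one pass is limited by the *average* size of a period's update. The contributions are as follows.

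- **A capacity law.** With $E$ exposures per fact and output-side projection of average rank $r$, the optimal stored knowledge is of order $n\min\{Er,m\}$, capped by the information in the facts (Theorems 1 and 3). The upper bound allows any base optimizer, adaptive projectors, and any data order that is independent of the embeddings.
- **A bound for all compressed updates.** On fixed shards of equal size at least $m$, any rule that writes $S$ bits per period stores $O(ES+\ln N)$ nats about $N$ facts in $E$ passes (Theorem 2). The proof uses a Gaussian maximal inequality for partitions into product sets (Lemma 1).
- **A scaling law.** For Zipf-distributed facts, we prove bounds on the loss of projected training that match up to logarithms. Projection creates an intermediate regime with a smaller data exponent (Theorem 4).

All results concern one linear map with Gaussian embeddings. Appendix C discusses this restriction.

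## 2 Related Work

**Low-Rank Training.** ReLoRA (Lialin et al., 2023) and GaLore build high-rank changes from low-rank pieces, and LISA (Pan et al., 2024) trains sampled layers. GoLore (He et al., 2024), GUM and DRAM (Bai et al., 2026) have stationarity guarantees. Fira (Chen et al., 2024) and the methods of Yang et al. (2026) also apply the gradient residual outside the subspace. Our bounds place no low-rank restriction on methods that do this at every step.

**Associative Memories.** The linear model and the Hebbian outer-product rule are classical (Kohonen, 1972). They are now used to study transformer weights (Meng et al., 2022; Nichani et al., 2025). Cabannes et al. (2024) derive scaling laws for this model under Zipf data, and the exponent $(\alpha-1)/\alpha$ already appears in Hutter (2021). Kim et al. (2026) compare the capacities reached by Muon and SGD.

Giorlandino et al. (2026) and Steele (2026) study capacity when the weights or their total change have low rank, and Tan et al. (2026) measure it for LoRA. Such constraints do not bind GaLore or GUM. We leave the final weights unconstrained and restrict only the training process. We measure knowledge by the reduction in log-loss, in the spirit of Allen-Zhu and Li (2024) and Morris et al. (2025).

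**Communication Lower Bounds.** The closest technical work concerns distributed mean estimation (Zhang et al., 2013; Braverman et al., 2016; Suresh et al., 2017; Barnes et al., 2020). There, too, accuracy is governed by the bits sent per machine. Lemma 1 is an exponential-tail counterpart of those risk bounds, and we need the tail to control every possible set of recalled facts.

Its proof combines the product structure of protocols (Yao, 1979) with reverse hypercontractivity (Borell, 1982). Liu et al. (2020) used the latter for information-theoretic converses. Lemma 2 uses the Gaussian change of measure of Catoni and Giulini (2017), and the upper bound in Theorem 4 follows the small-loss analysis of Srebro et al. (2010).

## 3 Algorithm

### 3.1 The Memory Model

Fact $i\in[N]$ consists of a key $e_i\in\mathbb R^n$ and an answer $u_i\in\mathbb R^m$. A matrix $W\in\mathbb R^{m\times n}$ gives a candidate answer $u$ the logit $\langle u,We_i\rangle$. The true answer competes with $V-1\ge2$ fresh distractors $u'_k\sim\mathcal N(0,I_m)$. The cross-entropy loss and the **stored knowledge** are

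$$
\ell_i(W)=\mathbb E_{u'}\ln\Big(1+\sum_{k=1}^{V-1}e^{\langle u_k'-u_i,\,We_i\rangle}\Big),
\qquad
\mathrm{Kn}(W)=\sum_{i=1}^N\big(\ln V-\ell_i(W)\big).
$$

Thus $\mathrm{Kn}(0)=0$ and $\mathrm{Kn}(W)\le N\ln V$. We say that $W$ **recalls** fact $i$ if the true answer has strictly the largest logit with probability at least $1/2$ over the distractors.

### 3.2 Two Training Paradigms

The first paradigm restricts what the optimizer reads.

> **Algorithm 1: Learning from projected gradients**
>
> **Input:** a stream of indices $i_1,\dots,i_T$ and ranks $r_1,\dots,r_T\le m$, independent of the embeddings. The learner knows all keys and may use randomness independent of the facts.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;Choose $W_t$ and $P_t\in\mathbb R^{m\times r_t}$ from everything seen so far.
> 3. &emsp;Observe $P_t^\top\nabla\ell_{i_t}(W_t)$ and $\ell_{i_t}(W_t)$.
> 4. **Output** any $W$ computed from everything seen.

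There is no limit on memory, precision or computation. Minibatch gradients are sums of these observations, so any base optimizer, including Adam and Muon, is allowed.

GaLore with period $K$ is the case $r_t=m$ on the batches used for the SVD and $r_t=r$ otherwise. GUM also has $r_t=m$ during its full-rank periods. Its expected average rank is therefore at most $r+qm+m/K$.

The second paradigm restricts what the optimizer writes.

> **Algorithm 2: Learning through compressed updates**
>
> **Input:** a fixed partition of the facts into shards of size at most $b$, and bit budgets $S_1,S_2,\dots$ with sum $B$. The learner knows all answers and may use randomness independent of the facts.
>
> 1. **for** each period $t$ **do**
> 2. &emsp;Choose a shard from the log written so far, and read its keys.
> 3. &emsp;Run any computation and append $S_t$ bits to the log.
> 4. &emsp;Discard all other results of this period.
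> 5. **Output** any $W$ computed from the log, the answers and the randomness.

The log records each period's net weight change and any optimizer state carried forward. Suppose the factors of a rank-$r$ change and its states are stored with $w$ bits per entry. Then $S_t=O(wr(m+n))$, and a full-rank period has $S_t=O(wmn)$.

The training loss is arbitrary. The projection may act on either side, and it may be chosen after reading the whole shard. Sparse updates and updates of selected column blocks are covered as well.

For a given log, the keys that produce it form a product set with one factor per shard. The following inequality exploits this structure.

**Lemma 1 (Maximal inequality for product partitions).** *Let $X_1,\dots,X_J$ be independent standard Gaussian vectors and let $M=\sum_jA_jX_j$. Suppose $\|A_j\|_{\rm op}\le\beta$ for all $j$ and $\|\sum_jA_jA_j^\top\|_{\rm op}\le\nu^2$, where $\beta,\nu>0$. Partition the sample space into at most $L$ measurable product sets $C_1\times\dots\times C_J$. Let $w$ be a unit vector that depends only on the part containing $(X_1,\dots,X_J)$. Then for all $t\ge0$,*

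$$
\Pr\big(\langle w,M\rangle>\beta\sqrt{2\ln L}+\nu t\big)\le e^{-t^2/2}.
$$

The proof is in Appendix A. A union bound would give $\nu\sqrt{2\ln L}$ as the first term. For $J$ identical maps we have $\nu=\sqrt J\beta$, so the lemma effectively divides the number of bits by $J$.

## 4 Capacity Analysis

Throughout, $c,C,C_0,V_0$ are positive absolute constants, with $C_0$ and $V_0$ sufficiently large.

**Assumption 1 (Random embeddings).** All keys and answers are independent standard Gaussian vectors.

**Assumption 2 (Sizes).** $C_0\ln N\le m\le n\le N/C_0$.

Assumption 1 is customary for associative memories. The last inequality of Assumption 2 excludes the case where the keys are linearly independent and the facts need not interfere.

**Theorem 1 (Projected gradients).** *Under Assumptions 1–2, let $W$ be the output of Algorithm 1, and set*

$$
k_i=\min\Big\{m,\sum_{t:\,i_t=i}(r_t+1)\Big\},\qquad D=\frac nN\sum_{i=1}^Nk_i .
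$$

*With probability at least $1-4/N$, both of the following hold.*

*(a) $\mathrm{Kn}(W)\le C(D+\ln N)$.*

*(b) If $V\ge V_0$ and $W$ recalls at least half of the facts, then $N\ln V\le CD$.*

*In particular, with $E=T/N$ exposures per fact and average rank $\bar r$, we have $D\le n\min\{E(\bar r+1),m\}$.*

**Theorem 2 (Compressed updates).** *Under Assumptions 1–2, let $W$ be the output of Algorithm 2. With probability at least $1-4/N$, conclusions (a) and (b) hold with*

$$
D=\frac{(b+m)B}{N}.
$$

*In particular, $E$ passes over shards of size $b\ge m$, with $S$ bits per period on average, give $D\le2ES$.*

**Theorem 3 (Attainability).** *Under Assumptions 1–2, let $r$ divide $m$, let $E\ge1$ be an integer, and put $h=\min\{Er,m\}$. There is an instance of Algorithm 1 with rank $r$ and at most $E$ passes such that*

$$
\mathbb E\,\mathrm{Kn}(W)\ge c\min\{nh,\;N\ln V\}.
$$

*If $N\ln V\le c\,nh$, it recalls at least half of the facts with probability at least $0.9$.*

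*For any shard size $b\ge m$ dividing $N$, a rounded version has the same guarantees. With probability at least $1-1/N$, all of its per-period updates have descriptions of $O(rn)$ bits.*

The proofs are in Appendix B. Table 1 lists the bounds for one pass.

**Table 1.** Knowledge stored in one pass when $N\ln V\ge mn$. For GUM, $q$ is the realized fraction of full-rank periods.

| Method | Knowledge |
|---|---|
| Best rule in one fixed rank-$r$ subspace | $\Theta(rn)$ |
| GaLore with period $K$, any base optimizer | $O((r+m/K)\,n)$ |
| GUM with period $K$, any base optimizer | $O((r+qm+m/K)\,n)$ |
| Full-rank Hebbian rule, no optimizer state | $\Theta(mn)$ |

Three consequences follow.

First, subspace switching raises the order of the capacity only when the same facts are seen again. For $K\ge m/r$, one pass of GaLore stores at most a constant multiple of what a LoRA adapter with one frozen factor can store.

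Second, the bound $D\le2ES$ does not involve the number of periods per pass. That number can be arbitrarily large within Assumption 2, so the total number of bits written can far exceed the stored knowledge.

Third, the restriction comes from compressing the gradient or the update. A small optimizer state alone does not cause it, as the last row of Table 1 shows.

## 5 Long-Tailed Knowledge

### 5.1 Pre-training Settings

Now let there be $F$ facts with frequencies $p_i\propto i^{-\alpha}$, where $\alpha>1$. The stream consists of $T\ge1$ independent draws from $p$, and the test loss is $\mathcal L(W)=\sum_ip_i\ell_i(W)$. Define

$$
N_*=\min\big\{T^{1/\alpha},\;(Trn)^{1/(1+\alpha)},\;mn\big\},\qquad \lambda=\ln(FV).
$$

**Theorem 4 (Scaling law).** *There are constants $c_\alpha,C_\alpha,C_1>0$, depending only on $\alpha$, with the following property. Suppose Assumption 1 holds, $C_1\lambda\le r\le m\le n$, $r$ divides $m$, and $F\ge C_1mn$.*

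*(a) For every instance of Algorithm 1 whose ranks are fixed in advance and average at most $r$, with probability at least $1/2$,*
$$\mathcal L(W)\ge c_\alpha N_*^{1-\alpha}.$$

*(b) SGD with suitable random rank-$r$ coordinate projections, stopped at a uniformly random step, satisfies with probability at least $0.9$*
$$\mathcal L(W)\le C_\alpha\lambda^{\max\{\alpha,2\}}N_*^{1-\alpha}.$$

At full rank, $N_*=\min\{T^{1/\alpha},mn\}$. Projection therefore costs at most logarithmic factors until $T=(rn)^\alpha$. For $(rn)^\alpha\le T\le(mn)^\alpha$, the optimal losses are, up to logarithms,

$$
T^{-\frac{\alpha-1}{\alpha}}\quad\text{at full rank},\qquad
(Trn)^{-\frac{\alpha-1}{\alpha+1}}\quad\text{at rank }r .
$$

The reason is that a memory holding $N\ge rn$ facts needs about $N/(rn)$ projected exposures of each, while fact $N$ receives only about $TN^{-\alpha}$.

### 5.2 Understanding the Role of Stable Rank

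A large stable rank does not imply more memorization in this model. Split one pass into $m/r$ equal groups of $N'\ge C_0n$ facts. For each fact in group $g$, add $u_ie_i^\top$ to the $g$-th block of $r$ rows only.

Given the keys, the rows of $W$ are independent Gaussian vectors. With high probability their covariances lie between $N'I/2$ and $2N'I$. Standard Gaussian norm bounds then give $\|W\|_F^2\ge cN'mn$ and $\|W\|_{\rm op}^2\le CN'n$. The stable rank is thus of the largest possible order $m$, yet Theorem 1 gives $\mathrm{Kn}(W)=O(rn)$.

Likewise, unbiasedness does not enter Theorems 1 and 2. The full-rank periods of GUM count only through their contribution to the average rank or the average update size. This is compatible with the experiments of Pan et al. (2025), which involve nonlinear networks and differences that our constants cannot resolve.

## 6 Conclusions

For a Gaussian linear associative memory, output-side gradient projection has the capacity of a matrix whose rank is the projection rank times the number of exposures, capped at $m$. On fixed shards, an analogous bound holds for every compressed update rule. Under Zipf data, this limit changes the optimal scaling exponent. In this model, a method that is to reach full capacity from facts seen once cannot heavily compress its gradients or updates, although it can keep a small optimizer state.

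## References

- Z. Allen-Zhu and Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405, 2024.
- H. Bai, D. Yu, X. Zhao, S. Yang, Y. Wang, and L. Zhang. DRAM: Memory-efficient Muon via rank reallocation in principal-random subspaces. arXiv:2611.28595, 2026.
- L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- V. Cabannes, E. Dohmatob, and A. Bietti. Scaling laws for associative memories. *ICLR*, 2024.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
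- X. Chen et al. Fira: Can we achieve full-rank training of LLMs under low-rank constraint? Preprint, 2024.
- A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- Y. He et al. Subspace optimization for large language models with convergence guarantees. Preprint, 2024.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- M. Hutter. Learning curve theory. Preprint, 2021.
- J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.
- T. Kohonen. Correlation matrix memories. *IEEE Trans. Computers*, 1972.
- V. Lialin et al. ReLoRA: High-rank training through low-rank updates. Preprint, 2023.
- J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.
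- K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. *NeurIPS*, 2022.
- J. Morris et al. How much do language models memorize? Preprint, 2025.
- E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. *ICLR*, 2025.
- R. Pan et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. *NeurIPS*, 2024.
- R. Pan, Y. Luo, Y. Liu, Y. You, and T. Zhang. Unbiased gradient low-rank projection. arXiv:2510.17802, 2025.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- B. Steele. Why LoRA resists label noise: A theoretical framework for noise-robust parameter-efficient fine-tuning. arXiv:2602.00084, 2026.
- A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.
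- K. Tan, H. Du, and Y. Feng. How much can a LoRA adapter memorize? Measuring adapter capacity in bits. arXiv:2607.21351, 2026.
- S. Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.
- A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.
- Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## Appendix A: Two General Gaussian Inequalities

Write $\gamma$ for the standard Gaussian measure, and let $\theta,\zeta$ be independent standard Gaussian vectors. For every measurable $f\ge0$ used below and every vector $\mu$,

$$
\ln\mathbb Ef(\theta)\ge\mathbb E\ln f(\theta+\mu)-\|\mu\|^2/2. \tag{1}
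$$

This is Jensen's inequality applied to $\mathbb Ef(\theta)=\mathbb E[f(\theta+\mu)e^{-\langle\mu,\theta\rangle-\|\mu\|^2/2}]$.

For $0<\rho<1$, let $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\zeta)$. Reverse hypercontractivity (Borell, 1982) states that $\|T_\rho f\|_{L^q(\gamma)}\ge\|f\|_{L^p(\gamma)}$ whenever $f\ge0$, $q\le p<1$ and $\rho^2\le(1-p)/(1-q)$. Taking $q=0$, $p=1-\rho^2$ and $f=\mathbf 1_H$ gives

$$
\mathbb E\ln T_\rho\mathbf 1_H(\theta)\ge\frac{\ln\gamma(H)}{1-\rho^2}. \tag{2}
$$

**Proof of Lemma 1.** By Chernoff's bound, it suffices to prove for all $s>0$ that

$$
\ln\mathbb Ee^{s\langle w,M\rangle}\le s\beta\sqrt{2\ln L}+s^2\nu^2/2. \tag{3}
$$

Summing over the possible values of $w$ bounds the left side by $\ln L+s^2\nu^2/2$. This proves (3) when $s\beta\ge\sqrt{2\ln L}$. In the remaining case, put $\rho^2=s\beta/\sqrt{2\ln L}\in(0,1)$.

We compare with a law $Q$ under which the blocks are weakly correlated. Take independent standard Gaussian vectors $\theta,\zeta_j,\zeta_j'$ and set

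$$
\theta_j=\beta^{-1}A_j^\top\theta+(I-\beta^{-2}A_j^\top A_j)^{1/2}\zeta_j,
\qquad
Y_j=\rho\theta_j+\sqrt{1-\rho^2}\,\zeta_j'.
$$

Let $Q$ be the law of $(Y_1,\dots,Y_J)$. Each $\theta_j$ is standard Gaussian, and the $Y_j$ are independent given $\theta$.

Fix a part $\mathcal C=\prod_jC_j$ of positive Gaussian measure, with its vector $w$. Put

$$
q_j(\theta)=\Pr(Y_j\in C_j\mid\theta),\qquad \mu=s\beta w/\rho,\qquad h_j=sA_j^\top w.
$$

Shifting $\theta$ by $\mu$ shifts $Y_j$ by $h_j$. Hence $q_j(\theta+\mu)=\mathbb E[T_\rho\mathbf 1_{C_j-h_j}(\theta_j)\mid\theta]$. Jensen's inequality and (2) give

$$
\mathbb E\ln q_j(\theta+\mu)\ge\frac{\ln\gamma(C_j-h_j)}{1-\rho^2}.
$$

Since $Q(\mathcal C)=\mathbb E\prod_jq_j(\theta)$, inequality (1) yields

$$
\prod_j\gamma(C_j-h_j)\le\big(e^{\|\mu\|^2/2}Q(\mathcal C)\big)^{1-\rho^2}.
$$

By the Gaussian shift formula, the left side equals $\mathbb E[\mathbf 1_{\mathcal C}e^{s\langle w,M\rangle}]\,e^{-\sum_j\|h_j\|^2/2}$. Also $\sum_j\|h_j\|^2\le s^2\nu^2$. Therefore

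$$
\mathbb E\big[\mathbf 1_{\mathcal C}e^{s\langle w,M\rangle}\big]
\le\exp\Big(\frac{s^2\nu^2}2+\frac{s^2\beta^2}{2\rho^2}\Big)Q(\mathcal C)^{1-\rho^2}.
$$

The parts are disjoint and $Q$ does not depend on the part, so Hölder's inequality gives $\sum_{\mathcal C}Q(\mathcal C)^{1-\rho^2}\le L^{\rho^2}$. Our choice of $\rho$ makes $s^2\beta^2/(2\rho^2)+\rho^2\ln L=s\beta\sqrt{2\ln L}$. This proves (3). ∎

The next lemma is the analogue for exact linear measurements.

**Lemma 2 (Adaptive linear measurements).** *Let $X$ be a standard Gaussian vector and $M=AX$ with $\|A\|_{\rm op}\le\nu$. A learner adaptively chooses orthonormal vectors $a_l$ and observes $z_l=\langle a_l,X\rangle$. Suppose $\sum_l\|Aa_l\|^2\le\tau$ always holds. Then every unit vector $w$ computed from the observations satisfies*
$$\Pr(\langle w,M\rangle>\sqrt\tau+\nu t)\le e^{-t^2/2}.$$

**Proof.** Put $v_l=Aa_l$, $\bar M=\sum_lz_lv_l$ and $\Gamma=\sum_lv_lv_l^\top$. Given the past, each $z_l$ is standard normal. Hence, for every fixed $y$,

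$$
\mathbb E\exp\big(\langle y,\bar M\rangle-y^\top\Gamma y/2\big)=1.
$$

Fix $s,\kappa>0$ and average this identity over $y=\kappa\theta$. For each fixed sequence of observations, apply (1) with $\mu=sw/\kappa$. Since $\operatorname{tr}\Gamma\le\tau$, we obtain

$$
\mathbb E\exp\big(s\langle w,\bar M\rangle-s^2w^\top\Gamma w/2\big)
\le\exp\Big(\frac{\kappa^2\tau}2+\frac{s^2}{2\kappa^2}\Big).
$$

The infimum of the right side over $\kappa$ is $e^{s\sqrt\tau}$. Given the observations, $M\sim\mathcal N(\bar M,AA^\top-\Gamma)$. It follows that $\mathbb Ee^{s\langle w,M\rangle}\le e^{s\sqrt\tau+s^2\nu^2/2}$, and Chernoff's bound finishes the proof. ∎

## Appendix B: Proofs of Sections 4 and 5

We use the following standard Gaussian estimates.

- A $k\times l$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$.
- $\Pr(\chi_k^2\notin[k/2,2k])\le2e^{-k/16}$.
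- The maximum of $k$ independent standard normals has mean at least $c_0\sqrt{\ln k}$, for an absolute $c_0\in(0,1]$.
- For $V\ge3$, the median $z_V$ of the maximum of $V-1$ such variables satisfies $c\sqrt{\ln V}\le z_V\le\sqrt{2\ln(2V)}$.

Write $s_i=\langle u_i,We_i\rangle$ and $\sigma_i=\|We_i\|$. For $R\subseteq[N]$, put

$$
M_R=\sum_{i\in R}u_ie_i^\top,\qquad
Z_R=\Big\langle\frac{W}{\|W\|_F},M_R\Big\rangle ,
$$

so that $\sum_{i\in R}s_i=\|W\|_FZ_R$. If $W=0$, use any fixed unit matrix in place of $W/\|W\|_F$.

### B.1 Proof of Theorems 1 and 2

We first show that memorization forces some $Z_R$ to be large.

**Lemma 3 (Interference).** *Under Assumptions 1–2, with probability at least $1-1/N$, every $W$ and every $R$ with $|R|\ge N/2$ satisfy $\sum_{i\in R}\|We_i\|\ge N\|W\|_F/10$.*

**Proof.** Let $\psi(x)=\min\{|x|,1/2\}$. For a standard normal $g$, we have $\mathbb E\psi(g)\ge1/2-\sqrt{2/\pi}/8\ge0.4$. Symmetrization and contraction give

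$$
\mathbb E\sup_{\|v\|=1}\sum_i\big(\mathbb E\psi(g)-\psi(\langle v,e_i\rangle)\big)\le2\sqrt{Nn}.
$$

By bounded differences and $N\ge C_0n$, the supremum is at most $0.05N$ with probability at least $1-1/N$. On this event, every unit vector $v$ satisfies

$$
\sum_{i\in R}|\langle v,e_i\rangle|\ge0.35N-(N-|R|)/2\ge N/10.
$$

Let $w_k$ be the rows of $W$. Cauchy–Schwarz gives $\|W\|_F\|We_i\|\ge\sum_k\|w_k\|\,|\langle w_k,e_i\rangle|$. Summing over $i\in R$ proves the claim. ∎

**Lemma 4 (Knowledge requires alignment).** *On the event of Lemma 3, every $W$ satisfies $\mathrm{Kn}(W)\le C(Z_{[N]})_+^2/N$. If $W$ recalls all facts in a set $R$ with $|R|\ge N/2$, then $Z_R\ge cN\sqrt{\ln V}$.*

**Proof.** For independent standard normals $g_l$, define

$$
\Lambda_k(\sigma)=\mathbb E\ln\Big(\frac1k\sum_{l\le k}e^{\sigma g_l}\Big).
$$

This function is even and convex in $\sigma$. It is nondecreasing in $k$, by averaging over subsets and using concavity of the logarithm. We claim that

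$$
\Lambda_{V-1}(\sigma)\ge c\,\sigma x,\qquad\text{where }\sigma\ge0\text{ and }x=\min\{\sigma,\sqrt{\ln V}\}. \tag{4}
$$

We have $\Lambda_2(\sigma)=\mathbb E\ln\cosh(\sigma g_1/\sqrt2)\ge c\min\{\sigma^2,\sigma\}$. This proves (4) when $x$ is at most a large absolute constant.

For larger $x$, take $k=\lceil e^{c_0^2x^2/16}\rceil$. Then $k\le V-1$ and $c_0x/4\le\sqrt{\ln k}\le c_0x/2$. Keeping only the largest summand gives

$$
\Lambda_k(\sigma)\ge c_0\sigma\sqrt{\ln k}-\ln k\ge c_0^2\sigma x/8 ,
$$

which proves (4).

By concavity of the logarithm,

$$
\ln V-\ell_i(W)
=s_i-\mathbb E\ln\frac{e^{s_i}+\sum_{l<V}e^{\sigma_ig_l}}V
\le\Big(1-\frac1V\Big)\big(s_i-\Lambda_{V-1}(\sigma_i)\big).
$$

Sum over $i$ and put $y=\|W\|_F$. Convexity, Lemma 3 and (4) give an absolute $c'>0$ such that

$$
\mathrm{Kn}(W)\le\Big(yZ_{[N]}-c'Ny\min\{y,\sqrt{\ln V}\}\Big)_+ .
$$

If $Z_{[N]}\le c'N\sqrt{\ln V}$, the right side is at most $(Z_{[N]})_+^2/(4c'N)$. Otherwise, $\mathrm{Kn}(W)\le N\ln V\le Z_{[N]}^2/(c'^2N)$. This proves the first assertion.

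A recalled fact has $\sigma_i>0$ and $s_i\ge z_V\sigma_i$. Summing over $R$ and applying Lemma 3 gives $Z_R\ge z_VN/10$. ∎

It remains to bound $Z_R$ from above. For each algorithm we condition on the learner's randomness and on one side of the embeddings. Outside an event of probability $1/N$ for the conditioned variables, we show that every fixed $R$ satisfies

$$
\Pr\big(Z_R>3\sqrt N(\sqrt D+t)\big)\le e^{-t^2/2}\qquad(t\ge0). \tag{5}
$$

**Proof of (5) for Algorithm 1.** Condition on the keys, the stream and the ranks. With probability at least $1-1/N$, all keys have $\|e_i\|^2\le2n$ and the key matrix has operator norm at most $2\sqrt N$.

Let $\pi_k$ be the softmax probability of distractor $k$. Then

$$
\nabla\ell_i(W)=\mathbb E_{u'}\sum_k\pi_k(u_k'-u_i)e_i^\top. \tag{6}
$$

Both $\pi_k$ and $\ell_i(W)$ depend on $u_i$ only through $\langle u_i,We_i\rangle$. Step $t$ can therefore be simulated from $P_t^\top u_{i_t}$ and $\langle u_{i_t},W_te_{i_t}\rangle$. These are $r_t+1$ linear measurements of one answer. Orthonormalizing the measurements of each answer leaves at most $k_i$ measurements of $u_i$.

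Apply Lemma 2 to $X=(u_1,\dots,u_N)$ and $AX=M_R$. The map $A$ has norm at most $2\sqrt N$. A unit measurement vector $a$ for $u_i$ is mapped to $ae_i^\top$ if $i\in R$, and to zero otherwise. We may thus take $\tau=2n\sum_ik_i=2ND$, which gives (5).

**Proof of (5) for Algorithm 2.** Condition on the answers. With probability at least $1-(N+1)e^{-m/2}\ge1-1/N$, the answer matrix of every shard has operator norm at most $\sqrt b+2\sqrt m\le\sqrt{5(b+m)}$, and the full answer matrix has operator norm at most $2\sqrt N$.

Let $X_j$ collect the keys of shard $j$, and let $A_jX_j$ be the contribution of that shard to $M_R$. The hypotheses of Lemma 1 hold with $\beta^2=5(b+m)$ and $\nu=2\sqrt N$.

Fix a complete log. It determines which shard is visited in each period. The requirement that a period append its recorded bits, given the preceding log, constrains only the keys of that shard. Hence the keys producing this log form a product set. There are at most $2^B$ logs, and each determines $W$. Since $\beta\sqrt{2B\ln2}\le3\sqrt{ND}$, Lemma 1 gives (5).

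**Completion of both proofs.** Apply (5) with $R=[N]$ and $t=\sqrt{2\ln N}$. Lemma 4 then gives conclusion (a).

Next apply (5) with $t=2\sqrt N$ to all $2^N$ sets $R$. The total failure probability is at most $e^{-N}$. If at least half of the facts are recalled, Lemma 4 yields

$$
cN\sqrt{\ln V}\le3\sqrt{ND}+6N.
$$

For $V\ge V_0$, the last term is at most half of the left side, which gives conclusion (b).

We have excluded four events: the failure of the norm bounds, the failure of Lemma 3, and the two tail events. Each has probability at most $1/N$. ∎

### B.2 Proof of Theorem 3

By (6), $\nabla\ell_i(0)=-(1-1/V)u_ie_i^\top$. In pass $g\le h/r$, project these gradients onto the $g$-th block of $r$ rows and accumulate them. Let $a_i$ be $u_i$ with all but its first $h$ coordinates set to zero. The learner outputs the Hebbian matrix

$$
W=\eta\sum_ia_ie_i^\top,\qquad
\eta=\min\Big\{\frac1{5N},\frac{\ln(V-1)}{nh}\Big\}.
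$$

Direct computation of Gaussian moments gives

$$
\mathbb Es_i=\eta nh,\qquad
\operatorname{Var}s_i=\eta^2nh(N+2n+2h+3),\qquad
\mathbb E\sigma_i^2=\eta^2nh(N+n+1).
$$

In the rounded version, each entry of a period's $r\times n$ sum is rounded to an adjacent multiple of $\sqrt b$, independently and without bias. Each entry of $W/\eta$ acquires an error of variance at most $N/4$. The mean of $s_i$ is unchanged, and the other two quantities increase by at most $\eta^2nhN/4$. In both versions,

$$
\operatorname{Var}s_i\le2\eta^2nhN,\qquad \mathbb E\sigma_i^2\le2\eta^2nhN. \tag{7}
$$

*Knowledge.* Let $\phi(s)=\ln V-\ln(1+(V-1)e^{-s})$. Jensen's inequality gives $\ln V-\ell_i(W)\ge\phi(s_i)-\sigma_i^2/2$. We have $\phi(0)=0$ and $\phi''\ge-1/4$, and $\phi'\ge1/2$ on $[0,\ln(V-1)]$. Thus

$$
\mathbb E[\ln V-\ell_i(W)]
\ge\frac{\eta nh}2-\frac{\operatorname{Var}s_i}8-\frac{\mathbb E\sigma_i^2}2
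\ge\frac{\eta nh}4 .
$$

Summing over $i$ proves the first claim.

*Recall.* By (7) and the inequalities of Chebyshev and Markov, with probability at least $0.99-8N/(nh)$ we have both $s_i\ge\eta nh/2$ and $\sigma_i^2\le200\eta^2nhN$. If $N\ln V\le c\,nh$ with $c$ small, this probability is at least $0.98$, and the two bounds imply $s_i>z_V\sigma_i$. Markov's inequality for the number of unrecalled facts gives the second claim.

*Description length.* A period's sum is the product of independent standard Gaussian matrices of sizes $r\times b$ and $b\times n$. Its squared Frobenius norm is at most $9b\cdot2rn$, except with probability $e^{-b/2}+2e^{-rn/16}$. After rounding and division by $\sqrt b$, it is then an integer vector in $\mathbb R^{rn}$ of norm at most $6\sqrt{rn}$. There are at most $2^{Crn}$ such vectors. A union bound over the at most $N$ periods finishes the proof. ∎

### B.3 Proof of Theorem 4

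**Lower bound.** Let $N=\lceil AN_*\rceil$ for a large absolute constant $A$. Consider the facts $N<i\le2N$, which exist because $F\ge C_1mn$. Their frequencies lie between $c_\alpha N^{-\alpha}$ and $N^{-\alpha}$. Losses are nonnegative, so it suffices to show that these $N$ losses sum to at least $N/8$ with probability at least $1/2$.

Suppose first that $N_*=T^{1/\alpha}$. Each of these facts appears in the stream with probability at most $A^{-\alpha}$. Hence, with probability at least $3/4$, at least half of them are unseen.

The answers of unseen facts are independent of $W$ and the keys. With conditional probability at least $3/4$, at least a quarter of the unseen facts therefore have $s_i\le0$. For these facts, convexity of log-sum-exp gives $\ell_i(W)\ge\ln(1+(V-1)e^{-s_i})\ge\ln V\ge1$. This settles the first case.

Otherwise, either $N_*=mn$, or $N_*=(Trn)^{1/(1+\alpha)}\le T^{1/\alpha}$. The latter inequality forces $T\ge(rn)^\alpha$. In both cases $N_*\ge n$, so Assumption 2 holds for these $N$ facts. Apply Theorem 1 to them, revealing all other facts to the learner as part of its independent randomness.

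If $N_*=mn$, then $D\le N/A$. In the other case,

$$
\mathbb ED\le nN^{-\alpha}\sum_t(r_t+1)\le2nrTN^{-\alpha}\le2N/A .
$$

With probability at least $3/4-4/N\ge1/2$, the knowledge about these facts is therefore at most $C(8N/A+\ln N)\le N/2$. Their losses then sum to at least $N\ln V-N/2\ge N/2$.

**Upper bound.** Set

$$
h=r\Big\lceil\frac{N_*}{rn}\Big\rceil\le m,\qquad
N=\Big\lceil\frac{N_*}{C_1\lambda}\Big\rceil,\qquad
\omega=16\alpha\lambda .
$$

Since $nh\ge\max\{N_*,(C_1\lambda)^2\}$, we have $N+\lambda\le3nh/(C_1\lambda)$. Let $\Pi$ project onto the first $h$ coordinates, and put $a_i=\Pi u_i$. We first bound the loss of the comparator

$$
W^*=\frac\omega{nh}\sum_{j\le N}a_je_j^\top.
$$

For $i\le F$, write

$$
W^*e_i=\frac\omega{nh}\big(\mathbf 1_{i\le N}\|e_i\|^2a_i+\xi_i\big),
\qquad
\xi_i=\sum_{j\le N,\,j\ne i}\langle e_j,e_i\rangle a_j .
$$

Given the keys, $\xi_i\sim\mathcal N(0,v_i\Pi)$ independently of $a_i$, where $v_i=\sum_{j\le N,\,j\ne i}\langle e_j,e_i\rangle^2$. Gaussian and chi-square tail bounds show that, with probability at least $0.99$, every $i\le F$ satisfies

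$$
\tfrac n2\le\|e_i\|^2\le2n,\qquad \tfrac h2\le\|a_i\|^2\le2h,\qquad v_i\le Cn(N+\lambda),
$$

$$
\|\xi_i\|^2\le2hv_i,\qquad \langle a_i,\xi_i\rangle^2\le C\lambda hv_i .
$$

Condition on embeddings with these properties. Then $hv_i\le C(nh)^2/(C_1\lambda)$. For $C_1$ large enough, it follows that

$$
|\langle a_i,\xi_i\rangle|\le\frac{nh}8,\qquad
\|W^*e_i\|^2\le\frac{C\omega^2}{C_1\lambda}\le\frac\omega8 .
$$

Under $W^*$, the score $s_i$ thus lies in $[\omega/8,5\omega]$ for $i\le N$, and $|s_i|\le\omega/8$ for $i>N$. Jensen's inequality gives $\ell_i\le\ln(1+(V-1)e^{\sigma_i^2/2-s_i})$. Hence $\ell_i(W^*)\le F^{-\alpha}$ for $i\le N$, and $\ell_i(W^*)\le C_\alpha\lambda$ for $i>N$. Consequently,

$$
\mathcal L(W^*)\le C_\alpha\lambda N^{1-\alpha},\qquad
\|W^*\|_F^2=\frac\omega{nh}\sum_{i\le N}s_i\le\frac{5\omega^2N}{nh}. \tag{8}
$$

Next we bound the gradients. Let $\pi_0$ be the softmax probability of the true answer. By (6), Cauchy–Schwarz and $(1-\pi_0)^2\le-\ln\pi_0$, every $W$ satisfies

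$$
\|\Pi\nabla\ell_i(W)\|_F^2
\le\|e_i\|^2\;\mathbb E(1-\pi_0)^2\;\mathbb E\max_k\|\Pi(u_k'-u_i)\|^2
\le C_2\,nh\,\ell_i(W).
$$

Here $C_2$ is an absolute constant, and we used $h\ge\ln V$.

The algorithm starts from $W_1=0$. At each step, $P_t$ selects uniformly one of the first $h/r$ blocks of $r$ rows, and

$$
W_{t+1}=W_t-\eta\,\frac hr\,P_tP_t^\top\nabla\ell_{i_t}(W_t),
\qquad \eta=\frac r{C_2nh^2}.
$$

The step $W_t-W_{t+1}$ has conditional mean $\eta\Pi\nabla\mathcal L(W_t)$ and conditional second moment at most $\eta\mathcal L(W_t)$. Both $W_t$ and $W^*$ are supported on the first $h$ rows, and $\mathcal L$ is convex. Therefore

$$
\mathbb E\|W_{t+1}-W^*\|_F^2
\le\mathbb E\|W_t-W^*\|_F^2-\eta\,\mathbb E\mathcal L(W_t)+2\eta\,\mathcal L(W^*).
$$

Summing over $t$ and using (8), together with $N_*/(C_1\lambda)\le N\le2N_*$, gives

$$
\frac1T\sum_{t=1}^T\mathbb E\mathcal L(W_t)
\le2\mathcal L(W^*)+\frac{\|W^*\|_F^2}{\eta T}
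\le C_\alpha\lambda^\alpha N_*^{1-\alpha}
+C_\alpha\lambda^2\Big(1+\frac{N_*}{rn}\Big)\frac{N_*}T .
$$

By the definition of $N_*$, both $N_*/T$ and $N_*^2/(rnT)$ are at most $N_*^{1-\alpha}$. Markov's inequality for a uniformly chosen iterate completes the proof. ∎

## Appendix C: Limitations

The proofs use linearity of the map from keys to outputs. They do not bound networks that learn their features. A nonlinear model could route each key to the parameters written in its own period and so avoid the interference studied here.

The two capacity bounds have different restrictions. Theorem 1 and Theorem 4(a) allow reshuffling and independent sampling, but they require output-side projection and a separate random answer for each fact. Theorem 2 allows either side of projection and gives the learner all answers in advance, but it requires finitely many bits and shards that stay the same across passes. Whether Theorem 2 survives reshuffling between passes remains open.

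The results identify orders of magnitude. They do not rank methods whose capacities differ by a constant factor, and we report no experiments.
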